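# Optimal Averaging for Variance Reduction with Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG and SARAH start each outer loop from an inner iterate drawn according to an averaging weight vector. Experiments indicate that the best weights depend on the step size $\eta$, but the known guarantees end before $\eta=1/L$. This work finds order-optimal weights for quadratic finite sums and every $\eta\in[1/L,2/L)$. When $n\ge\kappa$, the best possible number of gradient evaluations per digit of accuracy is $\Theta(n\ln\kappa)$ at $\eta=1/L$. For larger steps it is $\Theta(n\kappa^{\alpha})$, where
$$\alpha=1+\frac{\ln(\eta L)}{\ln(2-\eta L)} .$$
The answer is the same for both algorithms, and it is attained by power-law weights. In the two regimes, the standard averaging schemes need $\Omega(n\kappa^{1/3})$ and $\Omega(n\kappa)$ evaluations, however their inner loop length is tuned. Power-law weights also make both algorithms converge on nonquadratic problems throughout this range of steps. The complexity is then $\mathcal O((n\kappa^\beta+\kappa)\ln(\kappa/\epsilon))$ for some $\beta<1$, without knowledge of the strong convexity constant.

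## 1 Introduction

Consider the empirical risk minimization problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x),$$
with convex $L$-smooth losses and a $\mu$-strongly convex average. Let $x^*$ be the minimizer and $\kappa:=L/\mu$. Complexity means the expected number of evaluations of individual gradients $\nabla f_i$.

Gradient descent (GD) converges for every step size $\eta<2/L$, with complexity $\mathcal O(n\kappa\ln\frac1\epsilon)$ for fixed $\eta L$. SVRG [Johnson and Zhang, 2013] and SARAH [Nguyen et al., 2017] improve this to $\mathcal O((n+\kappa)\ln\frac1\epsilon)$, but for smaller steps. Their original analyses require $\eta<1/(4L)$ and $\eta<1/L$, respectively. The recent analysis of loopless SARAH by Condat and Richtárik [2025] also requires $\eta<1/L$.

Both algorithms restart from a randomly chosen inner iterate. Li, Wang and Giannakis [2020] call the law of this choice the *averaging*, and treat it as a design variable. They propose new weights and observe that the ranking of three schemes changes with the step size: the last iterate wins for small steps, and front-loaded weights win at $\eta=0.9/L$.

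This suggests a question that, to our knowledge, has not been asked. *Among all weight vectors, which is best for a given step size, and how large a step can averaging rescue?* For fixed $\eta L<1$, uniform weights already give SARAH a contraction factor independent of $\kappa$. For $\eta L\ge2$, both algorithms fail on identical losses of curvature $L$. We study the range in between, with the following contributions.

- We prove a lower bound for every weight vector. The number of outer loops per digit is $\Omega(\ln\kappa)$ at $\eta=1/L$ and $\Omega(\kappa^\alpha)$ beyond it.
- We construct power-law weights that match these bounds on all quadratic finite sums, in any dimension and without commuting Hessians.
- We show that uniform, last-iterate, geometric and weighted averaging are all polynomially worse than the optimum.
- For general convex losses, we show that power-law weights extend linear convergence to the whole stable range of GD, with a better dependence on $n$ and $\kappa$ than GD.

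**Related work.** Nonuniform inner loop lengths appear in S2GD [Konečný and Richtárik, 2017]. Geometric lengths appear in SCSG [Lei and Jordan, 2017] and in loopless SARAH, also known as PAGE [Li, Ma and Giannakis, 2020; Li et al., 2021]. Each of these laws has a single time scale, whereas ours spreads over all scales between $1$ and $\kappa$. Kahale [2020] analyzes an SVRG variant for quadratics that restarts from the arithmetic mean of the iterates. An arithmetic mean cancels noise in a way that random selection does not, and our lower bounds do not apply to it.

**Notation.** We write $\delta:=\mu\eta$, $a:=\eta L$ and $b:=2-a$. In Theorem 2 and its proof, $a$ may be any upper bound on $\eta L$ in $(1,2)$. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. The same holds for constants hidden in $\mathcal O$, $\Omega$ and $\Theta$.

## 2 Preliminaries

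### 2.1 Basic Assumptions

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The average $f$ is $\mu$-strongly convex.

**Assumption 3.** Each $f_i$ is quadratic.

Assumption 3 is dropped in Section 4.2. The examples behind our lower bounds have the additional property that every $f_i$ is $\mu$-strongly convex.

### 2.2 Recap of SVRG and SARAH

Outer loop $s$ sets $x_0=\tilde x^{s-1}$ and $v_0=\nabla f(x_0)$, and iterates $x_{k+1}=x_k-\eta v_k$. For $k\ge1$ it draws $i_k\in[n]$ uniformly and independently, and uses
$$\begin{aligned}\text{SVRG:}\quad&v_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_0)+v_0,\\ \text{SARAH:}\quad&v_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1})+v_{k-1}.\end{aligned}$$
It returns $\tilde x^s=x_M$, where $M$ is drawn independently from the *averaging weight vector* $p=(p_0,p_1,\dots)$. The vector $p$ has finite mean and is the same in all outer loops. Since $M$ can be drawn in advance, we charge $n+2\mathbb EM$ evaluations per outer loop.

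The *standard schemes* are the following, for any $m$.

- **U-Avg:** $M$ is uniform on $\{0,\dots,m-1\}$.
- **L-Avg:** $M$ is deterministic.
- **Geometric:** $M$ is geometric on $\{1,2,\dots\}$ with mean $m$.
- **W-Avg** [Li, Wang and Giannakis, 2020]: for SVRG, $p_k\propto(1-\delta)^{m-k-1}$ on $1\le k\le m-1$. For SARAH, $p_k\propto1-(1-\delta)^{m-k-1}$ on $0\le k\le m-2$.

The next known bound shows why $1/L$ is a natural barrier: its coefficient $a/b$ reaches one there.

**Lemma 1** [Nguyen et al., 2017, Lemma 3]. *Under Assumption 1 and $\eta<2/L$, SARAH started at $x_0$ satisfies*
$$\mathbb E\|v_k-\nabla f(x_k)\|^2\le\frac ab\big(\|v_0\|^2-\mathbb E\|v_k\|^2\big).$$

## 3 The Limits of Averaging

### 3.1 One Rate for Two Algorithms

Define the mean-square rate
$$\lambda(f,p):=\sup_{\tilde x^0}\ \limsup_{s\to\infty}\big(\mathbb E\|\tilde x^s-x^*\|^2\big)^{1/s}.$$
Let $\Lambda(p)$ be its supremum over all problems satisfying Assumptions 1–3 with the given $n,L,\mu$, in all dimensions. The worst-case complexity per unit of $\ln\frac1\epsilon$ is
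$$\operatorname{Cost}(p):=\frac{n+2\mathbb EM}{\ln(1/\Lambda(p))},$$
with $\operatorname{Cost}(p)=\infty$ if $\Lambda(p)\ge1$.

For quadratics, put $H_i:=\eta\nabla^2f_i$, $H:=\frac1n\sum_iH_i$ and $A_i:=I-H_i$. With $U_0:=I$, define
$$U_k:=A_{i_k}\cdots A_{i_1},\qquad B:=\sum_{k<M}U_k,\qquad G:=I-HB,\qquad\mathcal S(Q):=\mathbb E[G^\top QG].$$
The map $\mathcal S$ acts on symmetric matrices. Such second-moment maps are a standard tool for SGD on least squares [Défossez and Bach, 2015].

**Lemma 2.** *Under Assumptions 1–3 and $\eta<2/L$, the rate $\lambda(f,p)$ equals the spectral radius of $\mathcal S$ for both SVRG and SARAH. Both satisfy*
$$\mathbb E\|\tilde x^s-x^*\|^2\le\kappa^2\operatorname{tr}\mathcal S^s(I)\,\|\tilde x^0-x^*\|^2.$$

Hence every statement about $\Lambda$ and $\operatorname{Cost}$ covers both algorithms.

### 3.2 A Lower Bound for Every Weight Vector

For $a\in(1,2)$, define $\alpha=\alpha(a)\in(0,1)$ by
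$$b^{\alpha}=ab. \tag{1}$$
Some rounded values are listed below. The value $1/2$ is attained at the golden ratio.

| $\eta L$ | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 | 1.99 |
|---|---|---|---|---|---|---|
| $\alpha$ | 0.095 | 0.224 | 0.415 | 0.596 | 0.721 | 0.851 |

**Theorem 1. (Lower bounds.)** *Fix $a=\eta L\in[1,2)$, and let $n\ge\kappa$ with $\kappa$ sufficiently large in terms of $a$. Every weight vector satisfies the following.*

*i) If $a=1$, then $\Lambda(p)\ge1-18/\lfloor\log_2\kappa\rfloor$.*

*ii) If $a>1$, then $\Lambda(p)\ge1-C\kappa^{-\alpha}$. Moreover, $\Lambda(p)\le1$ forces $\mathbb P(M\ge k)\le Ck^{-\alpha}$ for all $1\le k\le\kappa$.*

The exponent has a short explanation. Along an eigenvector of $H$ with eigenvalue $\xi$, an outer loop removes the fraction $F(\xi)=1-\mathbb E(1-\xi)^M$ of the mean error. If this curvature comes from a few stiff losses, then inner loops much longer than $1/\xi$ amplify the variance. Stability then forces $F(b\xi)\le ab\,F(\xi)$, up to lower-order terms. Applying this $\log_{1/b}\kappa$ times gives $F(\delta)=\mathcal O(\kappa^{-\alpha})$.

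The standard schemes do not come close to these bounds.

**Corollary 1.** *In the setting of Theorem 1, every standard scheme, with any $m$, has $\operatorname{Cost}(p)=\Omega(n\kappa^{1/3})$ if $a=1$, and $\operatorname{Cost}(p)=\Omega(n\kappa)$ if $a>1$.*

## 4 Power-Law Averaging

### 4.1 Optimal Weights for Quadratics

Theorem 1 suggests using the heaviest tail that it permits. Fix $a\in(1,2)$ with $\eta L\le a$. Let $c_\alpha:=\sin(\pi\alpha)/\pi$ and $r_0:=b^2\delta/8$, and define a measure on $(0,\infty)$ by
$$d\nu(r):=c_\alpha\, r^{\alpha-1}\min\{1,(r/r_0)^{3/2-\alpha}\}\,dr .$$
**P-Avg** is the law with $M\ge1$ and
$$\mathbb P(M>k)=\frac b{50}\int(1+r)^{-k-1}\,d\nu(r),\qquad k\ge1. \tag{2}$$

**Implementation of P-Avg.** Let $\pi_0:=\frac b{50}\int\frac{d\nu}{1+r}\le\frac b{50}$. With probability $1-\pi_0$, take $M=1$. Otherwise draw $r$ from the law proportional to $d\nu/(1+r)$, and stop after each inner step with probability $r/(1+r)$. Thus P-Avg is a loopless method whose coin is redrawn at every full gradient.

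Without the minimum in $\nu$, this mixture of geometric laws is the distribution of Sibuya [1979], whose weights are of order $k^{-1-\alpha}$. The minimum thins the tail beyond $k\approx1/r_0$ and makes the mean finite.

**Theorem 2. (SVRG and SARAH with P-Avg.)** *Under Assumptions 1–3, let $\eta L\le a$ with $a\in(1,2)$, and put $\gamma:=c_\alpha r_0^\alpha/200$. Then P-Avg satisfies*
$$\lambda(f,p)\le1-\gamma,\qquad \mathbb EM\le1+\frac{96\gamma}{b(1-\alpha)\delta}.$$
*For both algorithms and every $s$,*
$$\mathbb E\|\tilde x^s-x^*\|^2\le\frac{2d\kappa^{5/2}}{\gamma}\Big(1-\frac\gamma2\Big)^s\|\tilde x^0-x^*\|^2 .$$

**Corollary 2.** *Under Assumptions 1–3, P-Avg reduces the mean squared error by a factor $\epsilon$ with the following complexities.*

*i) For $\eta=1/L$ and $\kappa\ge e^2$, the choice $a=1+1/\ln\kappa$ gives $\mathcal O\big((n\ln\kappa+\kappa)\ln\frac{d\kappa}\epsilon\big)$, with an absolute constant.*

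*ii) For fixed $a=\eta L\in(1,2)$, the complexity is $\mathcal O\big((n\kappa^\alpha+\kappa)\ln\frac{d\kappa}\epsilon\big)$.*

*In the setting of Theorem 1, it follows that*
$$\inf_p\operatorname{Cost}(p)=\begin{cases}\Theta(n\ln\kappa),&\eta L=1,\\ \Theta(n\kappa^{\alpha(\eta L)}),&1<\eta L<2.\end{cases}$$

The lower bound uses only scalar problems. In higher dimension, sampling noise also moves between eigenspaces of $H$, and hence between time scales. The main work in Theorem 2 is to show that this cannot worsen the exponent. We do so with a multiplier that couples the geometric laws with parameters $r,br,b^2r,\dots$. The use of a positivity-preserving multiplier is in the spirit of Zames and Falb [1968], although here it acts on the coin's parameter rather than on time.

### 4.2 Beyond Quadratics

For general losses, a plain truncated power law suffices. Given $\beta\in[7/8,1)$ and an integer $m\ge1$, set
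$$p_k=(1-\beta)k^{-1-\beta}\quad(2\le k\le m),\qquad p_1=1-\sum_{k=2}^mp_k. \tag{3}$$

**Theorem 3. (General convex losses.)** *For every $a\in[1,2)$ there is $\beta=\beta(a)<1$ with the following property. Under Assumptions 1 and 2, SVRG and SARAH with $\eta=a/L$ and weights (3) satisfy*
$$\mathbb E\|\tilde x^s-x^*\|^2\le C\kappa^{5/2}\Big(1-c\,\frac{\min\{m,\kappa\}^{1-\beta}}{\kappa}\Big)^s\|\tilde x^0-x^*\|^2$$
*for every $m$. The choice $m=\lceil n^{1/(1-\beta)}\rceil$ does not involve $\mu$ and gives complexity $\mathcal O\big((n\kappa^\beta+\kappa)\ln\frac\kappa\epsilon\big)$.*

The proof uses Moreau envelopes as potentials, as do Davis and Drusvyatskiy [2019], but integrates them over all smoothing scales. The resulting $\beta$ is not claimed to be sharp. Theorems 1 and 3 place the best exponent for general losses in $[\alpha(a),1)$ when $a>1$.

## 5 Conclusions

From $\eta=1/L$ onward, the averaging determines the order of the complexity of SVRG and SARAH. On quadratics, the unavoidable overhead is logarithmic at $1/L$ and then grows as $\kappa^{\alpha(\eta L)}$, and power-law weights attain it. Large steps therefore do not improve the worst case, but suitable weights make an overly large step much less costly. Two questions remain open: the sharp exponent for nonquadratic losses, and the effect of weights that vary between outer loops or depend on the iterates.

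# Appendix

## A Proof of Lemma 2

Since $\mathbb EA_i^2\preceq I-bH$, we have $\mathbb E\|U_k\|_F^2\le d(1-b\delta)^k$. Thus $B$ has a finite second moment for every $p$.

For SARAH, $v_k=U_kv_0$, so $\nabla f(x_M)=G\nabla f(x_0)$. For SVRG, $x_{k+1}-x_0=A_{i_k}(x_k-x_0)-H(x_0-x^*)$, so
$$x_M-x^*=\Big(I-\sum_{j<M}A_{i_{M-1}}\cdots A_{i_{j+1}}H\Big)(x_0-x^*).$$
Reversing the order of $i_1,\dots,i_{M-1}$ shows that this matrix has the law of $G^\top$.

In both cases, a product of $s$ independent copies has expected squared Frobenius norm $\operatorname{tr}\mathcal S^s(I)$. This gives the stated bound, where $\kappa^2$ converts between gradients and distances. Running over a basis of starting errors also gives $\lambda=\limsup_s(\operatorname{tr}\mathcal S^s(I))^{1/s}$. Since $\mathcal S$ preserves the semidefinite order, the operator norm of $\mathcal S^s$ induced by the spectral norm is $\|\mathcal S^s(I)\|$. Gelfand's formula finishes the proof. ∎

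## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Take $d=1$ and $f_i(x)=h_ix^2/(2\eta)$ with $h_i\in\{\delta,a\}$. As the number of indices with $h_i=a$ varies, the mean $\xi=\mathbb Eh_i$ runs over a grid in $[\delta,a]$ with spacing at most $a/n\le\delta$. Put
$$\theta(\xi):=1-\mathbb E(1-h_i)^2=b\xi+\delta(a-\xi),\qquad J(t):=\sum_{k\ge0}\mathbb P(M>k)(1-t)^k .$$
On $(0,1]$ the function $J$ is nonincreasing, and $tJ(t)=1-\mathbb E(1-t)^M\le1$. For $j\le k$ we have $\mathbb EU_jU_k=(1-\theta)^j(1-\xi)^{k-j}$. The rate of this problem is therefore
$$\lambda=1-2\xi J(\xi)+\xi^2\sum_{k\ge0}\mathbb P(M>k)\Big[(1-\theta)^k+2\sum_{j<k}(1-\theta)^j(1-\xi)^{k-j}\Big]. \tag{4}$$

**Part i).** Here $1-\theta=(1-\xi)(1-\delta)$, so the bracket in (4) is at least $(2k+1)(1-\delta k)(1-\xi)^k$. Induction on $M$ gives
$$\sum_{k<M}\big(2\xi-(2k+1)\xi^2\big)(1-\xi)^k=\xi\big(1-(1-\xi)^M\big)+2M\xi(1-\xi)^M .$$
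Also, $\sum_kk(2k+1)(1-\xi)^k\le4/\xi^3$. Hence every grid point satisfies
$$1-\Lambda(p)\le\xi+\frac{4\delta}\xi+2\,\mathbb E\big[M\xi e^{-M\xi}\big]. \tag{5}$$
Choose grid points $\xi_t\in[2^t\delta,2^{t+1}\delta]$ for $0\le t<\lfloor\log_2\kappa\rfloor$, and sum (5) over $t$. The three terms contribute at most $2$, $8$ and $8$. For the last one, apply $ue^{-u}\le2\int_{u/2}^ue^{-v}dv$ with $u=2^t\delta M$. This proves i).

**Part ii).** We may assume $\Lambda(p)\le1$. If $\theta<\xi<1$, the sum in (4) equals
$$J(\theta)+2(1-\xi)\frac{J(\theta)-J(\xi)}{\xi-\theta}.$$
Drop the first term, and use $\lambda\le1$ and $\theta\ge b\xi$. This gives
$$J(\theta)\le\Big(1+\frac{a-1}{1-\xi}\Big)J(\xi)\le\frac{aJ(\xi)}{1-\xi}. \tag{6}$$
If $\xi<1$ and $\theta\ge\xi$, then (6) holds by monotonicity.

Let $\xi_0$ be the smallest grid point not below $1/4$, and let $\xi_{t+1}$ be the smallest not below $\theta(\xi_t)$. Then $b\xi_t\le\xi_{t+1}\le b\xi_t+3\delta$, so
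$$\frac{b^t}4\le\xi_t\le\frac{b^t}4+\frac{3\delta}{a-1}.$$
Let $t_*$ be the largest $t$ with $b^t\ge12\delta/(a-1)$. It exists for large $\kappa$, and $b^{t_*}\le C/\kappa$. For $t\le t_*$ we have $\xi_t\le b^t/2$, so $\prod_{t\le t_*}(1-\xi_t)^{-1}\le e^{1/(a-1)}$. Iterating (6) from $J(\xi_0)\le4$ yields
$$1-\mathbb E(1-\xi_t)^M=\xi_tJ(\xi_t)\le C(ab)^t=Cb^{\alpha t},\qquad t\le t_*. \tag{7}$$
By (4), $\Lambda(p)\ge1-2\xi_{t_*}J(\xi_{t_*})\ge1-C\kappa^{-\alpha}$.

Given $1\le k\le\kappa$, take the largest $t\le t_*$ with $b^t\ge1/k$. Then $b^t\le C/k$, and the left side of (7) is at least $(1-e^{-1/4})\,\mathbb P(M\ge k)$. This proves the tail bound. ∎

### B.2 Proof of Corollary 1

The problem with all $h_i=\delta$ gives
$$1-\Lambda(p)\le2\delta\,\mathbb EM. \tag{8}$$
We may assume $\mathbb EM>0$. Every standard scheme except L-Avg satisfies
$$\max_kp_k\le\frac2{\min\{\mathbb EM,1/\delta\}}. \tag{9}$$
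This is immediate for uniform and geometric weights. For SVRG's W-Avg, the largest weight is $\delta/(1-(1-\delta)^{m-1})$, which obeys (9). SARAH's W-Avg weights are concave in $k$ and vanish at $k=m-1$, so the largest is at most $2/m$.

Let $a=1$. If $\mathbb EM\le\kappa^{2/3}$, then (8) gives $1-\Lambda\le2\kappa^{-1/3}$. Otherwise, apply (5) at a grid point $\xi\in[\kappa^{-1/3},2\kappa^{-1/3}]$. The expectation in (5) is at most $2\kappa^{-1/3}$. Under (9) this follows from $\sum_kk\xi e^{-k\xi}\le1/\xi$, and for L-Avg it follows from $ue^{-u}\le1/u$. Again $1-\Lambda\le C\kappa^{-1/3}$.

Let $a>1$ and $\Lambda<1$. Theorem 1 gives a constant $k_0$ with $\mathbb P(M<k_0)\ge1/2$. For L-Avg this means $M<k_0$. For the other schemes it gives $\max_kp_k\ge1/(2k_0)$, so (9) implies $\mathbb EM\le4k_0$ once $\kappa$ is large. Now (8) gives $1-\Lambda\le C/\kappa$. ∎

## C Proofs for P-Avg

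Work in an orthonormal eigenbasis of $H$. Each matrix position corresponds to a pair of eigenvalues $\xi,\zeta\in[\delta,a]$, and we put $z:=(\xi+\zeta)/2$. The symbol $\circ$ denotes entrywise multiplication by a function of this pair. An unindexed $\sum$ runs over matrix positions, and inside it a matrix symbol stands for its entry. For symmetric matrices, let
$$\langle Q,Y\rangle_H:=\operatorname{tr}(HQY)=\sum zQY.$$
Write $e_t:=1/(r+t)$. Euler's integral gives
$$\int_0^\infty e_t\,c_\alpha r^{\alpha-1}dr=t^{\alpha-1}. \tag{10}$$
We will use $b^{1-\alpha}=1/a$, which is (1), and $\alpha\le a-1$. The latter is equivalent to $(1/b)^b\le2-b$, which is Bernoulli's inequality.

### C.1 The Second-Moment Map

Let $\mathcal A(Y):=\mathbb EA_iYA_i$ and $\mathcal L:=\mathrm{Id}-\mathcal A$, so that $\mathcal L(Y)=HY+YH-\mathbb EH_iYH_i$. Since $\operatorname{tr}(H_iYH_iY)\le a\operatorname{tr}(H_iY^2)$, the map
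$$\mathcal N(Y):=\mathcal L(Y)-bz\circ Y$$
is self-adjoint and positive semidefinite for the Frobenius inner product.

Suppose first that $\mathbb P(M>k)=(1+r)^{-k}$. Then $\mathbb EB=R:=(1+r)(rI+H)^{-1}$. For $j\le k$ we have $\mathbb EU_j^\top XU_k=\mathcal A^j\big(X(I-H)^{k-j}\big)$. Summing over all $j,k$ with weights $(1+r)^{-\max\{j,k\}}$ gives
$$\mathbb EB^\top XB=(1+r)(r+\mathcal L)^{-1}(XR+RX-X).$$
Take $X=HQH$, and define
$$\ell:=\xi e_\xi+\zeta e_\zeta,\qquad\Gamma:=\xi\zeta\big[(1+r)(e_\xi+e_\zeta)-1\big],\qquad Y(r):=(r+\mathcal L)^{-1}(\Gamma\circ Q).$$
For this geometric law, $Q-\mathcal S(Q)=(1+r)\big(\ell\circ Q-Y(r)\big)$. The map $\mathcal S$ is linear in $p$, so for P-Avg
$$Q-\mathcal S(Q)=(1-\pi_0)(2z-\xi\zeta)\circ Q+\frac b{50}\int\big(\ell\circ Q-Y(r)\big)\,d\nu. \tag{11}$$

### C.2 A Key Lemma

Only $Y$ couples different entries in (11). The next lemma removes this coupling. Put $\varrho:=\Gamma-2z^2e_z$, and let $\omega(r):=1$ for $r\ge r_0$ and $\omega(r):=3$ for $r<r_0$.

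**Lemma 3.** *For every symmetric $Q$,*
$$\Big\langle Q,\int Y\,d\nu\Big\rangle_H\le\sum zQ^2\int\Big(\Gamma+\frac{a\omega\varrho^2}{4z}\Big)e_{bz}\,d\nu .$$

*Proof.* Define the dilation $(\mathcal DW)(r):=bW(br)$, and let $W:=\sum_{j\ge0}\mathcal D^jY$, so that $Y=W-\mathcal DW$. For a fixed problem, $\|Y(r)\|$ is at most a multiple of $1/(1+r)$. Hence $\|W(r)\|$ is at most a multiple of $\ln(2+r)/(1+r)$. Since $\alpha<1$, all integrals below converge.

For any positive semidefinite symmetric form, $\langle W,W-\mathcal DW\rangle\ge\frac12(\|W\|^2-\|\mathcal DW\|^2)$. A change of variables then gives, for a positive weight $w$,
$$\int\langle W,W-\mathcal DW\rangle\,w\,dr\ge\frac12\int\Big(1-\frac{b\,w(r/b)}{w(r)}\Big)\|W\|^2\,w\,dr. \tag{12}$$
We use (12) twice.

First, the density $\nu'$ of $\nu$ satisfies $b\nu'(r/b)/\nu'(r)\le\sqrt b$. Applying (12) to the form defined by $\mathcal N$ gives
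$$\sum\int WN\,d\nu\ge0,\qquad\text{where } N:=\mathcal N(Y)=\Gamma\circ Q-(r+bz)\circ Y. \tag{13}$$

Second, take $w=(r+bz)\nu'$. For $r\ge r_0$, the ratio $bw(r/b)/w(r)$ is at most $b^{1-\alpha}=1/a$. For $r<r_0\le b^2z/8$, it is at most $\sqrt b\,(1+\frac{1-b}8)\le1-\frac38(a-1)$. Thus scalar functions $Z$ with the decay above satisfy
$$\int(r+bz)Z(Z-\mathcal DZ)\,d\nu\ge\int\frac{a-1}{2a\omega}(r+bz)Z^2\,d\nu. \tag{14}$$

Now fix one entry. Put $h:=2z/(a-1)$, and write $W=hQe_{bz}+Z$. Since $\mathcal De_{bz}=e_z$ and $h(e_{bz}-e_z)=2z^2e_ze_{bz}$, we have
$$N=\varrho Q-(r+bz)(Z-\mathcal DZ).$$
Pair $hQe_{bz}$ with the expression for $N$ in (13), and pair $Z$ with this new expression. By (14),
$$\int WN\,d\nu\le hQ\int(\Gamma e_{bz}Q-Y)\,d\nu+\int\Big(\varrho QZ-\frac{a-1}{2a\omega}(r+bz)Z^2\Big)d\nu .$$
Maximizing over $Z$ bounds the last integrand by $hQ^2\,a\omega\varrho^2e_{bz}/(4z)$. Sum over the entries, use (13), and multiply by $(a-1)/2$. ∎

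### C.3 A Scalar Inequality

**Lemma 4.** *For all $\xi,\zeta\in[\delta,a]$, the function $\Psi:=\ell-\big(\Gamma+a\omega\varrho^2/(4z)\big)e_{bz}$ satisfies*
$$\int\Psi\,d\nu\ge\frac{c_\alpha r_0^\alpha}{4b}-40z.$$

*Proof.* Let
$$\varphi:=\frac{(\xi-\zeta)^2\,r(r+2z)}{4z^2(r+\xi)(r+\zeta)}\ge0.$$
Direct computation gives
$$\xi\zeta(e_\xi+e_\zeta)=2z^2e_z(1-\varphi),\qquad\ell=2ze_z-2z^2\varphi e_ze_{2z}.$$
The left side of the first identity is at least $2z\delta/(r+\delta)$. Hence $\varphi\le r/(r+\delta)$, and so $\omega\varphi\le1$ for all $r$.

Next, $\Gamma=2z^2e_z(1-\varphi)+\Gamma_1$, where $\Gamma_1:=\xi\zeta(re_\xi+re_\zeta-1)$ satisfies $|\Gamma_1|\le z^2$. Thus $\varrho=\Gamma_1-2z^2e_z\varphi$. Using $z\le2$, we get $\varrho^2\le4z^4e_z^2\varphi^2+6z^3$. Since $e_{bz}-e_{2z}=az\,e_{bz}e_{2z}$ and $a\omega\le6$, it follows that
$$\Psi\ge\Psi_0+az^3\varphi\,e_ze_{bz}\,(2e_{2z}-\omega\varphi e_z)-10z^2e_{bz},$$
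where
$$\Psi_0:=2ze_z-2z^2e_ze_{bz}=2z\big(r-(a-1)z\big)e_ze_{bz}=\frac{2z}{a-1}(ae_z-e_{bz}).$$
The middle term is nonnegative because $2e_{2z}\ge e_z$. By (10), $\int10z^2e_{bz}\,d\nu\le10az^{1+\alpha}\le40z$.

By (1) and (10), $\Psi_0$ integrates to zero against $c_\alpha r^{\alpha-1}dr$. This is the step that needs the exact value of $\alpha$. Consequently,
$$\int\Psi_0\,d\nu=c_\alpha\int_0^{r_0}\big((a-1)z-r\big)\,2ze_ze_{bz}\,\big(1-(r/r_0)^{3/2-\alpha}\big)r^{\alpha-1}dr .$$
On this interval, $\frac{64}{81}\cdot\frac2{bz}\le2ze_ze_{bz}\le\frac2{bz}$. Also,
$$\int_0^{r_0}\big(1-(r/r_0)^{3/2-\alpha}\big)r^{\alpha-1}dr=r_0^\alpha\Big(\frac1\alpha-\frac23\Big)\ge\frac{r_0^\alpha}{3\alpha}.$$
Bound the contributions of $(a-1)z$ and $-r$ separately, and use $\alpha\le a-1$ and $r_0\le z/8$. This gives
$$\int\Psi_0\,d\nu\ge\frac{2c_\alpha r_0^\alpha}b\Big(\frac{64}{243}-\frac18\Big)\ge\frac{c_\alpha r_0^\alpha}{4b}.\qquad∎$$

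### C.4 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** We have $2z-\xi\zeta\ge bz$ and $1-\pi_0\ge49/50$. Combining (11) with Lemmas 3 and 4 gives
$$\langle Q,Q-\mathcal S(Q)\rangle_H\ge\sum zQ^2\Big(\frac{49}{50}bz-\frac{40}{50}bz+\gamma\Big)\ge\gamma\|Q\|_H^2. \tag{15}$$
The map $\mathcal S$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue. Applying (15) to a corresponding eigenvector shows that $\lambda\le1-\gamma$.

Now let $Q:=\sum_{j\ge0}(1-\gamma/2)^{-j-1}\mathcal S^j(I)$, which solves $(1-\gamma/2)Q-\mathcal S(Q)=I$. By (15), $\|Q\|_H\le2\|I\|_H/\gamma$. Therefore
$$\operatorname{tr}Q=\langle Q,H^{-1}\rangle_H\le\frac2\gamma\sqrt{\operatorname{tr}H\,\operatorname{tr}H^{-1}}\le\frac{2d\sqrt\kappa}\gamma .$$
Every term of the series is positive semidefinite, so $\operatorname{tr}\mathcal S^s(I)\le(1-\gamma/2)^s\operatorname{tr}Q$. Lemma 2 gives the error bound.

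Finally, summing (2) over $k$ gives
$$\mathbb EM\le1+\frac b{50}\int\frac{d\nu}r=1+\frac b{50}c_\alpha r_0^{\alpha-1}\Big(2+\frac1{1-\alpha}\Big)\le1+\frac{96\gamma}{b(1-\alpha)\delta}.\qquad∎$$

**Proof of Corollary 2.** By Theorem 2, it suffices to run $\big\lceil\frac2\gamma\ln\frac{2d\kappa^{5/2}}{\gamma\epsilon}\big\rceil$ outer loops, and
$$\operatorname{Cost}(p)\le\frac{n+2\mathbb EM}\gamma\le\frac{3n}\gamma+\frac{192}{b(1-\alpha)\delta}.$$
In case ii), $\gamma=\Theta(\kappa^{-\alpha})$. In case i), put $t=1/\ln\kappa\le1/2$. Then $\alpha=\ln(1-t^2)/\ln(1-t)\in[t/2,t]$, $b\ge1/2$ and $r_0\ge1/(32\kappa)$. Hence $c_\alpha\ge t/\pi$ and $r_0^\alpha\ge1/(e\sqrt{32})$, so $\gamma$ is at least an absolute multiple of $1/\ln\kappa$. The matching lower bounds follow from Theorem 1. ∎

## D Proof of Theorem 3

Replace $f_i$ by $\eta f_i$. The step size becomes $1$, the losses are $a$-smooth, and $f$ is $\delta$-strongly convex with $\delta\ge1/\kappa$. Put $\sigma:=1-\beta\le1/8$. The constants below do not depend on $\sigma$, which is chosen last.

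Let $T(\tau):=\sum_{k\le\tau}kp_k$. Comparing sums with integrals gives $p_1\ge6/7$ and
$$\tfrac12\min\{\tau,m\}^\sigma\le T(\tau)\le\min\{\tau,m\}^\sigma,\qquad\tau\ge1. \tag{16}$$

Let $F_\tau(x):=\min_y\{f(y)+\|y-x\|^2/(2\tau)\}$ be the Moreau envelope, which is convex and $1/\tau$-smooth. Put $\Delta_\tau(x):=f(x)-F_\tau(x)$. Fix $x_0$, and write $g_k:=\nabla f(x_k)$ and $f^*:=f(x^*)$. Let $y_\tau$ be the minimizer defining $F_\tau(x_0)$, and set
$$u_\tau:=\nabla F_\tau(x_0)=\nabla f(y_\tau)=(x_0-y_\tau)/\tau.$$
We use the following standard facts. The norm $\|u_\tau\|$ is nonincreasing in $\tau$, and it is at most $\min\{\|g_0\|/(1+\delta\tau),\ \|x_0-x^*\|/\tau\}$. Since $\partial_\tau F_\tau(x_0)=-\|u_\tau\|^2/2$,
$$\Delta_\tau(x_0)=\frac12\int_0^\tau\|u_t\|^2dt,\qquad F_\tau(x_0)-f^*=\frac12\int_\tau^\infty\|u_t\|^2dt. \tag{17}$$
In particular, $\tau\|u_\tau\|^2/2\le\Delta_\tau(x_0)\le\min\{\tau,\kappa\}\|g_0\|^2/2$.

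For each algorithm we construct a potential $V$ such that
$$\mathbb EV(x_M)\le\big(1-c\min\{m,\kappa\}^\sigma/\kappa\big)V(x_0). \tag{18}$$

### D.1 Proof of (18) for SARAH

Put $D_\tau:=\|g_0\|^2-\|u_\tau\|^2$, which is nondecreasing in $\tau$, and $q_\tau:=g_0-u_\tau$. Monotonicity of $\nabla f$ gives $\langle q_\tau,u_\tau\rangle\ge0$. Hence
$$\|q_\tau\|^2\le D_\tau,\qquad D_\tau/2\le\langle q_\tau,g_0\rangle\le D_\tau .$$

**Step 1: the noise is controlled by $D$.** Let $\psi_k:=\langle g_0,g_0-\mathbb Eg_k\rangle$ and $\bar\psi_k:=\max_{j\le k}\psi_j$. Since $v_k-g_k$ is a martingale starting at zero, $\mathbb Ev_k=\mathbb Eg_k$. Therefore
$$2\psi_k=\mathbb E\|v_k-g_0\|^2+\big(\|g_0\|^2-\mathbb E\|v_k\|^2\big).$$
By Lemma 1, the second term is at least $(b/a)\,\mathbb E\|v_k-g_k\|^2$. Write $x_k-x_0=-k(g_0+w_k)$, so that $w_k$ is the average of $v_j-g_0$ over $j<k$. The triangle and Cauchy–Schwarz inequalities give
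$$\mathbb E\|g_k-g_0\|^2\le4\psi_k/b,\qquad\mathbb E\|w_k\|^2\le2\bar\psi_k. \tag{19}$$

Let $K:=16/\sqrt b$. We claim that
$$\bar\psi_k\le CD_{Kk}. \tag{20}$$
Take $\tau=Kk$ and $j\le k$ with $\psi_j=\bar\psi_k=:\psi$. If $j=0$, then $\psi=0$. Otherwise, monotonicity between $x_j$ and $y_\tau$ reads
$$\big\langle(g_j-g_0)+q_\tau,\ (1-j/\tau)g_0-q_\tau-(j/\tau)w_j\big\rangle\ge0.$$
Taking expectations and using (19),
$$(1-1/K)\psi\le D_\tau+2\sqrt{\psi D_\tau/b}+\frac1K\big(2\sqrt{\psi/b}+\sqrt{D_\tau}\big)\sqrt{2\psi}.$$
Thus $\frac34\psi\le D_\tau+C\sqrt{\psi D_\tau}$, which proves (20).

**Step 2: the change at one scale.** Convexity of $f$ and of $F_\tau$ gives
$$\Delta_\tau(x_k)-\Delta_\tau(x_0)\le\langle g_k-u_\tau,x_k-x_0\rangle=-k\big\langle(g_k-g_0)+q_\tau,\ g_0+w_k\big\rangle .$$
We use this, with (19) and Young's inequality, when $k\le\tau$. When $k>\tau$, we instead bound the left side by $\frac\tau2(\|g_k\|^2-\|u_\tau\|^2)$ and use
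$$\mathbb E\|g_k\|^2-\|g_0\|^2=\mathbb E\|g_k-g_0\|^2-2\psi_k\le4\psi_k/b. \tag{21}$$
Together with (20), these bounds yield
$$\mathbb E\Delta_\tau(x_k)-\Delta_\tau(x_0)\le\begin{cases}-kD_\tau/4+Ck\bar\psi_k,&k\le\tau,\\ C\tau D_{Kk},&k>\tau.\end{cases} \tag{22}$$
For $k=1$, cocoercivity gives $\|g_1-g_0\|^2\le a\psi_1$, so (21) improves to $\|g_1\|^2-\|g_0\|^2\le-b\psi_1$.

**Step 3: summing over scales.** Define
$$V(x):=A\|\nabla f(x)\|^2+\int_1^\infty\Delta_\tau(x)\,\tau^{-3/2}d\tau .$$
Choose $A=A(a)\ge1$ so large that $-Ab\psi_1$ absorbs the integrated error term of (22) at $k=1$. Then (20)–(22) give
$$\mathbb EV(x_k)-V(x_0)\le-\frac k4\int_k^\infty D_\tau\tau^{-3/2}d\tau+C\sqrt k\,D_{Kk}\,\mathbf 1_{k\ge2}.$$
Average over $k\sim p$, and put $\mathcal I:=\int_1^\infty T(\tau)D_\tau\tau^{-3/2}d\tau$. The first term averages to $-\mathcal I/4$. The second averages to $C\sigma\sum_{k=2}^mk^{\sigma-3/2}D_{Kk}$. By (16) and the monotonicity of $D$, the $k$th summand is at most a constant times the part of $\mathcal I$ over $[Kk,K(k+1)]$. So the second term contributes at most $C\sigma\mathcal I$.

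For $\sigma$ small enough in terms of $a$, we obtain $\mathbb EV(x_M)-V(x_0)\le-\mathcal I/8$. For $\tau\ge\kappa$ we have $D_\tau\ge\frac34\|g_0\|^2$, so $\mathcal I\ge T(\kappa)\|g_0\|^2/\sqrt\kappa$. Also,
$$\|g_0\|^2\le V(x_0)\le C\sqrt\kappa\,\|g_0\|^2. \tag{23}$$
This proves (18).

### D.2 Proof of (18) for SVRG

Abbreviate $\Delta_t:=\Delta_t(x_0)$ and $P_k:=\mathbb E\max\{f(x_k)-f(x_0),0\}$.

**Step 1: the noise is controlled by $\Delta$.** We claim that for every integer $t\ge1$,
$$\max_{k\le2t}\mathbb E\|x_k-x_0\|^2+\sum_{k\le2t}\big(\mathbb E\|v_k\|^2+P_k\big)\le Ct\Delta_t. \tag{24}$$
Let $R_k:=\mathbb E\|x_k-y_t\|^2$ and $\chi_k:=\mathbb E\langle g_k-u_t,x_k-y_t\rangle\ge0$. Using an auxiliary uniform index $i_0$ when $k=0$, split
$$v_k=\big[\nabla f_{i_k}(x_k)-\nabla f_{i_k}(y_t)\big]+\big[\nabla f_{i_k}(y_t)-\nabla f_{i_k}(x_0)+g_0\big].$$
By cocoercivity, the first bracket has second moment at most $a\chi_k$. The second has mean $u_t$, and its variance is at most
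$$2a\big(f(x_0)-f(y_t)-\langle u_t,x_0-y_t\rangle\big)\le2a\Delta_t.$$
Since $t\|u_t\|^2\le2\Delta_t$, Young's inequality gives $\mathbb E\|v_k\|^2\le(2-b/2)\chi_k+C\Delta_t$. As $v_k$ is conditionally unbiased,
$$R_{k+1}\le R_k-2\chi_k+2\|u_t\|\sqrt{R_k}+\mathbb E\|v_k\|^2\le(1+1/t)R_k-\tfrac b2\chi_k+C\Delta_t .$$
Starting from $R_0\le2t\Delta_t$, we get $R_k\le Ct\Delta_t$ for $k\le2t$, and then $\sum_{k\le2t}\chi_k\le Ct\Delta_t$. Finally,
$$f(x_k)-f(x_0)\le f(x_k)-f(y_t)\le\langle g_k,x_k-y_t\rangle,$$
so $P_k\le\chi_k+\|u_t\|\sqrt{R_k}$. These estimates prove (24).

**Step 2: the change at one scale.** Put $d_j:=x_j-x_0$. Monotonicity gives $\langle g_j-u_\tau,d_j+\tau u_\tau\rangle\ge0$, and hence
$$-\langle u_\tau,g_j\rangle\le-\frac{\|u_\tau\|^2}2+\frac{\langle g_j,d_j\rangle}\tau+\frac{\|d_j\|^2}{2\tau^2}.$$
Smoothness of $F_\tau$ and expansion of $\|d_{j+1}\|^2$ give, respectively,
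$$\mathbb EF_\tau(x_k)-F_\tau(x_0)\le-\sum_{j<k}\mathbb E\langle u_\tau,g_j\rangle+\frac{\mathbb E\|d_k\|^2}{2\tau},$$
$$\mathbb E\|d_k\|^2+2\sum_{j<k}\mathbb E\langle g_j,d_j\rangle=\sum_{j<k}\mathbb E\|v_j\|^2 .$$
For $k\le\tau$, combine these three relations with (24) at $t=k$. For $k>\tau$, use $F_\tau\le f$ and $\Delta_\tau\le\Delta_k$. The result is
$$\mathbb EF_\tau(x_k)-F_\tau(x_0)\le\begin{cases}-k\|u_\tau\|^2/2+Ck\Delta_k/\tau,&k\le\tau,\\ P_k+\Delta_k,&k>\tau.\end{cases} \tag{25}$$
For $k=1$ we also have $f(x_1)-f(x_0)\le-\frac b2\|g_0\|^2\le-b\Delta_1$.

**Step 3: summing over scales.** Define
$$V(x):=A\big(f(x)-f^*\big)+\int_1^\infty\big(F_\tau(x)-f^*\big)\tau^{-1/2}d\tau.$$
For $A=A(a)\ge1$ large enough, (25) gives
$$\mathbb EV(x_k)-V(x_0)\le-\frac k2\int_k^\infty\|u_\tau\|^2\tau^{-1/2}d\tau-\Delta_1\mathbf 1_{k=1}+C\sqrt k\,(P_k+\Delta_k)\mathbf 1_{k\ge2}.$$
Put $\mathcal I:=\Delta_1+\int_1^\infty T(\tau)\|u_\tau\|^2\tau^{-1/2}d\tau$. The negative terms average to at most $-\mathcal I/2$.

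Group the remaining terms into blocks $t<k\le2t$, where $t=2^i<m$. By (24) and $\Delta_{2t}\le2\Delta_t$, their average is at most
$$C\sigma\sum_{t=2^i<m}t^{\sigma-1/2}\Delta_t\le C\sigma\Big(\Delta_1+\int_1^m\|u_\tau\|^2\tau^{\sigma-1/2}d\tau\Big)\le C\sigma\mathcal I,$$
where we used (17) and then (16). For $\sigma$ small enough, $\mathbb EV(x_M)-V(x_0)\le-\mathcal I/4$.

It remains to compare $\mathcal I$ with $V$. By (17), $V(x_0)\le C\big(\Delta_1+\int_1^\infty\|u_\tau\|^2\sqrt\tau\,d\tau\big)$. Strong convexity gives
$$\|x_0-x^*\|\le\|x_0-y_\kappa\|+\|y_\kappa-x^*\|\le2\kappa\|u_\kappa\|.$$
Hence $\|u_\tau\|\le2\kappa\|u_\kappa\|/\tau$, and
$$\int_\kappa^\infty\|u_\tau\|^2\sqrt\tau\,d\tau\le8\kappa^{3/2}\|u_\kappa\|^2\le12\int_0^\kappa\|u_\tau\|^2\sqrt\tau\,d\tau.$$
It follows that
$$f(x_0)-f^*\le V(x_0)\le C\Big(\Delta_1+\int_1^\kappa\|u_\tau\|^2\sqrt\tau\,d\tau\Big)\le C\sqrt\kappa\,\big(f(x_0)-f^*\big). \tag{26}$$
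By (16), $T(\tau)/\tau\ge\min\{m,\kappa\}^\sigma/(2\kappa)$ for $1\le\tau\le\kappa$. So $\mathcal I\ge c\min\{m,\kappa\}^\sigma V(x_0)/\kappa$, which proves (18).

### D.3 Completing the Proof

Take $\sigma$ small enough for both algorithms and iterate (18). The comparisons (23) and (26), together with smoothness and strong convexity, give the stated error bound.

For $m=\lceil n^{1/\sigma}\rceil$, (16) gives $\mathbb EM\le m^\sigma\le2n$, so each outer loop costs $\mathcal O(n)$. The number of outer loops is $\mathcal O\big(\frac\kappa{\min\{n,\kappa^\sigma\}}\ln\frac\kappa\epsilon\big)$. The product is $\mathcal O\big((n\kappa^\beta+\kappa)\ln\frac\kappa\epsilon\big)$. ∎
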